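# Optimal Boosting with Weak Learners of Bounded VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many calls to a weak learner are needed to reach error $\varepsilon$, when the weak hypotheses have advantage $\gamma$ and come from an unknown class of VC dimension $d$. Without a bound on $d$, the answer is known to be $\Theta(\gamma^{-2}\ln(1/\varepsilon))$. For constant $\varepsilon$, Alon, Gonen, Hazan and Moran showed that $O(2^d\ln(1/\gamma)/\gamma)$ calls suffice. We give a new algorithm, TEC, and a lower bound that matches it up to an absolute constant, simultaneously in $\gamma$, $\varepsilon$ and $d\ge 40$. For fixed $d$ and $\varepsilon$, the optimal number of calls is $\Theta(\sqrt{\ln(1/\gamma)}/\gamma)$. It grows with the dimension as $2^{d/2}$ until it meets the classical bound. The algorithm minimizes a tempered form of the edge cutting objective from Bayesian active learning. We also show that at constant error, and for $d$ large enough in terms of $\beta\in(0,1)$, saving a factor $\gamma^{-\beta}$ in calls takes $\gamma^{-\Theta(\beta 2^d)}$ examples.

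## 1 Introduction

How many rules of thumb must one collect before they can be combined into an accurate classifier? A boosting algorithm obtains each rule by running a weak learner, and these runs are usually its main expense. If every weak hypothesis has correlation at least $\gamma$ with the labels, AdaBoost reaches error $\varepsilon$ after $O(\gamma^{-2}\ln(1/\varepsilon))$ calls [9]. Freund proved that this is optimal [8, 16]. His hard weak learner, however, uses a class whose VC dimension grows as $\gamma$ shrinks, whereas weak hypotheses are meant to be simple.

Alon, Gonen, Hazan and Moran [1] therefore asked for the number of calls when the weak hypotheses lie in a class of VC dimension $d$. At constant error, their analysis of *Graph Separation Boosting* gives $O(2^d\ln(1/\gamma)/\gamma)$ calls and a sample of size $\gamma^{-O(2^d)}$. Their lower bound concerns restricted ways of combining the hypotheses, such as majority votes. Lower bounds for unrestricted boosters in terms of $d$ come from work on parallel boosting [4, 11, 13]. These are capped at $\exp(\Omega(d))$, so they do not grow with $1/\gamma$ when $d$ is fixed. More recent work studies the expressive power of simple weak learners [5] and boosting for concept classes with closure properties [14]. To our knowledge, it has remained open whether the logarithm, the factor $2^d$, or the doubly exponential sample size in [1] is necessary.

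In this paper we answer all three questions. The factor $2^d\ln(1/\gamma)$ can be replaced by its square root, and the resulting bound is optimal until it approaches Freund's. The large sample is unavoidable.

We start from the observation that boosting is an instance of *Equivalence Class Determination*, studied by Golovin, Krause and Ray [10]. They showed that a criterion based only on the posterior of the class can overlook real progress. Their EC² algorithm measures progress by the weight of the edges, joining different classes, that remain in the version space. We interpolate between these two kinds of criterion and obtain the **T**empered **E**dge **C**utting algorithm (TEC), which has a better guarantee than either. We prove it optimal with a weak learner built from a hidden branching process. Finally, we give a **Re**started version (ReTEC) that trades calls for examples, together with a matching lower bound on the logarithm of the sample size.

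## 2 Boosting in the Bounded-Dimension Case

An *instance* consists of a countable domain $X$, a distribution $P$ on $X$, a target $c:X\to\{\pm1\}$, a base class $\mathcal B\subseteq\{\pm1\}^X$ of VC dimension at most $d$, and a weak learner $W$. Write $\operatorname{corr}_D(g):=\mathbb E_{x\sim D}[c(x)g(x)]$. The weak learner maps each finitely supported distribution $D$ to a hypothesis $W(D)\in\mathcal B$ with $\operatorname{corr}_D(W(D))\ge\gamma$.

A *booster* is a randomized algorithm that knows $X,\gamma,d$ and $\varepsilon$. It draws $m$ independent examples $(x_i,y_i)$ with $x_i\sim P$ and $y_i=c(x_i)$. It then calls $W$ adaptively, at most $T$ times, on distributions supported on the sample. It may evaluate the returned hypotheses anywhere, and it may output any classifier. This is the sequential case of the model in [4, 11]. As there and in [1], the booster is not given $\mathcal B$, since otherwise it could search $\mathcal B$ and make no calls.

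The numbers $m$ and $T$ may depend only on $\gamma,d,\varepsilon$. We call a booster *successful* if on every instance its error is at most $\varepsilon$ with probability at least $2/3$. Our object of study is

$$T^*(\gamma,d,\varepsilon):=\min\{T\ge1:\ \text{some successful booster makes at most } T \text{ calls}\}.$$

Throughout, $\gamma\le 1/6$ and $\varepsilon\le 1/100$, and all implied constants are absolute. We use the notation

$$\ell:=\ln\frac1\varepsilon,\qquad T_0:=\frac{\ell}{\gamma^2},\qquad k:=2^d,\qquad r:=\frac{T_0}{k},\qquad \varphi:=\min\Big\{1,\sqrt{\frac{\ln(e+r)}{r}}\Big\}.$$

Thus $T_0$ is the classical number of calls. Our upper bounds rely on the following standard facts.

**Theorem 1.**

(a) *(Sauer [15].) A class of VC dimension at most $n$ induces at most $(M+1)^n$ labelings of $M$ points, and at most $(eM/n)^n$ if $M\ge n$.*

(b) *(Assouad [3].) If $\mathcal B$ has VC dimension at most $d$, then the dual class $\{b\mapsto b(x):x\in X\}$ has VC dimension less than $2^{d+1}$.*

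(c) *(Vapnik; see [2].) Suppose a class induces at most $\Pi$ labelings on any $2m$ points. The probability that some member has training error at most $\varepsilon/2$ and true error above $\varepsilon$ is at most $4\Pi e^{-\varepsilon m/16}$.*

By (a) and (b), any $R$ members of $\mathcal B$ divide $X$ into at most $e^{H(R)}$ nonempty parts, where

$$H(R):=\min\Big\{R,\ 2k\Big(1+\ln\Big(1+\frac R{2k}\Big)\Big)\Big\}.\tag{2.1}$$

## 3 Boosting as Equivalence Class Determination and the TEC Algorithm

In Equivalence Class Determination, one runs tests on an unknown object until its class is known. In boosting, the objects are the examples, the classes are the two labels, and the tests are the weak hypotheses. The hypotheses collected so far divide the sample into *cells*, two examples sharing a cell if no hypothesis distinguishes them. The cells play the role of version spaces.

**Two measures of progress.** Fix a probability vector $p$ on the sample. Let $p_+(C)$ and $p_-(C)$ be the weights of the positive and negative examples in a cell $C$. Following [10], which builds on Dasgupta [6], we join each pair $i,j$ of oppositely labeled examples by an edge of weight $p_ip_j$. The edges inside $C$ then have total weight $p_+(C)p_-(C)$. Put

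$$z(C):=2\sqrt{p_+(C)\,p_-(C)},\qquad Z:=\sum_C z(C).$$

Predicting the heavier label in each cell has weighted error at most $Z/2$.

The first measure of progress is $Z$ itself, the criterion of Kearns and Mansour [12]. It is posterior-based in the sense of [10]: a split that leaves the label proportions unchanged earns nothing. A weak hypothesis that is just a noisy copy of the label reduces $Z$ by a fraction of only $\Theta(\gamma^2)$.

The second measure is the weight of the uncut edges, $\frac14\sum_C z(C)^2$. This is the quantity behind EC², and it is also the potential of Graph Separation Boosting [1]. Each call reduces it by a fraction $\gamma$. But splitting the sample into $e^{H}$ cells can reduce it by a factor $e^{H}$ without revealing anything about the labels, so this analysis needs about $H/\gamma$ calls.

The worst cases for the two measures are different. A noisy copy of the label cuts about half of the edges. A hypothesis that cuts few edges, and still has advantage $\gamma$, must be very informative where it cuts. We want an objective that profits in both situations.

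**The TEC algorithm.** For $\lambda\in[0,1]$, define

$$\Phi:=\sum_C z(C)^{1+\lambda}.\tag{3.1}$$

The two measures above correspond to $\lambda=0$ and $\lambda=1$. Given weights $p$ and a number of calls $R$, the algorithm $\mathrm{TEC}(p,R)$ sets

$$\lambda:=\min\Big\{\frac12,\ \frac{\gamma^2R^2}{8H(R)^2}\Big\}$$

and starts with a single cell. It repeats the following steps $R$ times, stopping early if $\Phi=0$.

1. Define a distribution $D$ by drawing a cell $C$ with probability $z(C)^{1+\lambda}/\Phi$, then an edge inside $C$ in proportion to its weight, and then a uniformly random endpoint of that edge.
2. Call $W(D)$ and split every cell according to the returned hypothesis.

To classify a new point, TEC evaluates the hypotheses on it and predicts the heavier label of the matching cell, or $+1$ if no cell matches. The edges need not be stored. An example $i\in C$ with $z(C)>0$ has $D(i)=z(C)^{1+\lambda}p_i/(2\Phi\, p_{y_i}(C))$, so each round takes $O(m)$ arithmetic operations.

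The main property of the objective is the following. We prove it in Appendix A.

**Proposition 2.** *Each call multiplies $\Phi$ by at most $1-\gamma\sqrt{\lambda(1-\lambda)}$.*

The gain per call is of order $\sqrt\lambda$, whereas uninformative splitting can lower $\ln\Phi$ by only $\lambda H(R)$. Our choice of $\lambda$ balances these two effects. Lemma 6 shows that at termination

$$Z\le e^{-\Gamma(R)},\qquad\text{where}\quad \Gamma(R):=\min\Big\{\frac{\gamma^2R^2}{12H(R)},\ \frac{\gamma R}{6}\Big\}.\tag{3.2}$$

This leads to our main result.

**Theorem 3.** *With uniform weights and a large enough sample, TEC is successful using $\lceil12(\gamma+\varphi)T_0\rceil$ calls. If $d\ge40$, every successful booster makes $\Omega((\gamma+\varphi)T_0)$ calls, whatever its sample size. Hence, for $d\ge40$,*

$$T^*(\gamma,d,\varepsilon)=\Theta\left(\frac{\ell}{\gamma}+\min\left\{\frac{\ell}{\gamma^2},\ \frac1\gamma\sqrt{2^d\,\ell\,\ln\Big(e+\frac{\ell}{2^d\gamma^2}\Big)}\right\}\right).$$

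For fixed $d$ and $\varepsilon$, this is of order $\sqrt{\ln(1/\gamma)}/\gamma$, so $O(1/\gamma)$ calls do not suffice. As $\gamma\to0$, Freund's rate is optimal exactly when $d\ge\log_2T_0-O(1)$. The bound on the number of calls uses $d$ only through (2.1), where $2k$ may be replaced by the dual VC dimension of $\mathcal B$.

**Why no booster does better.** The hard weak learner keeps both measures of progress small at once. Each of its hypotheses selects a random fraction $q\approx\varphi$ of the current cells. On those cells it is a noisy copy of the label with correlation about $\gamma/q$, and elsewhere it is constant. The selection is made afresh at every step, so the booster cannot anticipate it. The cells grow as a branching process, slowly enough to keep the VC dimension at most $d$. Appendix B gives the proof.

## 4 Boosting with Fewer Examples and the ReTEC Algorithm

TEC learns one label per cell, so its sample size is governed by $e^{H(R)}$. When a smaller saving in calls is enough, we can keep $R$ small and restart. After each run we reweight the examples, using the confidence-rated update of Schapire and Singer [17], and discard the cells.

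> **Algorithm 1: ReTEC.**
>
> **Input:** a sample, a run length $R$, and a number of runs $J$.
>
> Let $p$ be uniform. For $j=1,\dots,J$:
>
> 1. Run $\mathrm{TEC}(p,R)$.
> 2. Choose a real function $f_j$ of this run's hypotheses such that $\sum_ip_ie^{-y_if_j(x_i)}\le e^{-\Gamma(R)/2}$.
> 3. Multiply each $p_i$ by $e^{-y_if_j(x_i)}$ and normalize.
>
> **Output:** $\operatorname{sign}(f_1+\dots+f_J)$.

Step 2 is possible by (3.2). On a cell containing both labels, the value $\frac12\ln(p_+(C)/p_-(C))$ contributes exactly $z(C)$ to the sum. On a cell containing one label, a large value of the right sign contributes as little as we wish.

The next theorem gives the price, in examples, of saving a factor $s$ over the classical number of calls.

**Theorem 4.**

(a) *If $2\le s\le\frac1{48(\gamma+\varphi)}$, there is a successful booster with at most $T_0/s$ calls and*

$$m\le s^{O(2^d)}\cdot\frac{T_0}{\varepsilon}\ln\frac{T_0}{\varepsilon}.$$

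(b) *There is an absolute constant $s_0$ such that, if $d\ge40$ and $s\ge\max\{s_0,T_0^{64/d}\}$, every successful booster with at most $T_0/s$ calls satisfies*

$$m+1/\varepsilon\ \ge\ s^{2^d/512}.$$

For example, fix $\varepsilon$, $\beta\in(0,1)$ and $d>128/\beta$, and let $\gamma\to0$. Then the least sample size that permits $\gamma^{\beta}T_0$ calls is $\gamma^{-\Theta(\beta2^d)}$. In particular, no booster that makes $\gamma^{-2+\Omega(1)}$ calls for every fixed $d$ can have sample size polynomial in $d$ and $1/\gamma$.

## 5 Conclusions

We determined the number of weak learner calls needed for boosting, up to an absolute constant, as a function of the advantage, the error and the VC dimension. The optimal algorithm treats boosting as Equivalence Class Determination and raises the edge weight in each cell to a power between $1/2$ and $1$. We also showed that a polynomial saving in calls requires a sample that is doubly exponential in the dimension.

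We have not optimized the constants, and those in the lower bounds are large. Our results leave open the exact rate for $d<40$ and the sample complexity of savings smaller than $T_0^{64/d}$.

## A Additional Proofs

**Lemma 5.** *Let $a,a',\lambda\in[0,1]$, and put $v_+:=\sqrt{aa'}$ and $v_-:=\sqrt{(1-a)(1-a')}$. Then*

$$v_+^{1+\lambda}+v_-^{1+\lambda}\le1-\sqrt{\lambda(1-\lambda)}\,|a-a'|.$$

*Proof.* Let $e_1:=a(1-a')$, $e_2:=a'(1-a)$ and $\kappa:=e_1+e_2$. In the application, $\kappa$ is the fraction of a cell's edge weight that is cut. If $\kappa=0$, then $a=a'\in\{0,1\}$ and equality holds. So assume $\kappa>0$.

We have $v_+^2+v_-^2=1-\kappa$, $v_+v_-=\sqrt{e_1e_2}$ and $e_1-e_2=a-a'$. Therefore

$$1-(v_++v_-)^2=(\sqrt{e_1}-\sqrt{e_2})^2=\frac{(a-a')^2}{(\sqrt{e_1}+\sqrt{e_2})^2}\ge\frac{(a-a')^2}{2\kappa}.$$

Since $1-v\ge(1-v^2)/2$ for every real $v$, it follows that $1-v_+-v_-\ge(a-a')^2/(4\kappa)$. The weighted AM–GM inequality gives $v^{1+\lambda}\le(1-\lambda)v+\lambda v^2$ for $v\ge0$. Hence

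$$1-v_+^{1+\lambda}-v_-^{1+\lambda}\ \ge\ (1-\lambda)\frac{(a-a')^2}{4\kappa}+\lambda\kappa\ \ge\ \sqrt{\lambda(1-\lambda)}\,|a-a'|,$$

where the last step is AM–GM again. ∎

**Proof of Proposition 2.** Let $b=W(D)$. A cell with $z(C)=0$ splits into cells with $z=0$. For any other cell, let $a_C$ and $a'_C$ be the fractions of its positive and negative weight on which $b=+1$. Its two parts have $z$-values $z(C)v_+$ and $z(C)v_-$, with $v_\pm$ as in Lemma 5.

Given $C$, the distribution $D$ puts mass $1/2$ on each label, so the conditional correlation of $b$ is $a_C-a'_C$. The guarantee of the weak learner thus reads

$$\sum_Cz(C)^{1+\lambda}(a_C-a_C')\ge\gamma\Phi.$$

Multiply the inequality of Lemma 5 by $z(C)^{1+\lambda}$ and sum over $C$. This shows that $\Phi$ decreases by at least $\sqrt{\lambda(1-\lambda)}\,\gamma\Phi$. ∎

**Lemma 6.** *$\mathrm{TEC}(p,R)$ terminates with $Z\le e^{-\Gamma(R)}$.*

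*Proof.* We may assume $Z>0$. Write $H=H(R)$. Initially $\Phi\le1$. Since $\lambda\le1/2$, Proposition 2 gives $\ln\Phi\le-\gamma R\sqrt{\lambda/2}$ at termination. There are at most $e^H$ cells, so Hölder's inequality gives $Z^{1+\lambda}\le e^{\lambda H}\Phi$. Thus

$$(1+\lambda)\ln Z\le\lambda H-\gamma R\sqrt{\lambda/2}.$$

If $\gamma R\le2H$, then $\lambda=\gamma^2R^2/(8H^2)$ and the right side equals $-\gamma^2R^2/(8H)$. Otherwise $\lambda=1/2$ and the right side is at most $-\gamma R/4$. Divide by $1+\lambda\le3/2$. ∎

**Lemma 7.** *Consider all classifiers $\operatorname{sign}(f_1+\dots+f_J)$ in which each $f_j$ is a real function of at most $R$ members of $\mathcal B$. Let $V:=J(dR+e^{H(R)})$. For a suitable $m=O(\frac V\varepsilon\ln\frac V\varepsilon)$, with probability at least $2/3$, each such classifier with training error at most $\varepsilon/2$ has error at most $\varepsilon$.*

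*Proof.* On $2m$ points, the $JR$ hypotheses can be chosen in at most $(2m+1)^{dJR}$ ways. Given this choice, the classifier is a homogeneous halfspace in at most $Je^{H(R)}$ cell indicators. Such halfspaces have VC dimension at most $Je^{H(R)}$. There are therefore at most $(2m+1)^V$ labelings in all, and Theorem 1(c) applies. ∎

**Proof of the upper bound in Theorem 3.** Let $R=\lceil12(\gamma+\varphi)T_0\rceil$, so that $R\le25T_0$. By Lemmas 6 and 7 with $J=1$, it suffices to show $\Gamma(R)\ge\ell$. First, $\gamma R/6\ge2\ell$.

If $\varphi=1$, then $H(R)\le R$ gives $\gamma^2R^2/(12H(R))\ge\gamma^2R/12\ge\ell$. Otherwise,

$$\gamma^2R^2\ge144\gamma^2\varphi^2T_0^2=144\,\ell\,k\ln(e+r),$$

while

$$H(R)\le2k\big(1+\ln(1+12.5\,r)\big)\le10\,k\ln(e+r).$$

Again $\gamma^2R^2/(12H(R))\ge\ell$. ∎

**Proof of Theorem 4(a).** Let $R_1:=\lceil12(\gamma+\varphi)T_0\rceil$. Then $R_1\le13(\gamma+\varphi)T_0\le T_0/(2s)$. Put $\rho:=\lceil(192s)^2\rceil$ and $R:=2k\rho$, so that $e^{H(R)}=s^{O(k)}$.

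If $R\ge R_1$, run TEC once with $R_1$ calls. Its training error is at most $\varepsilon/2$ by the previous proof, and $H(R_1)\le H(R)$.

Otherwise run ReTEC with $J:=\lceil\ell/(2s\gamma^2R)\rceil$. It makes at most $JR\le T_0/(2s)+R\le T_0/s$ calls. We have

$$\frac R{H(R)}\ge\frac{\rho}{1+\ln(1+\rho)}\ge\frac{\sqrt\rho}2\ge96s\qquad\text{and}\qquad\frac1{6\gamma}\ge8s,$$

so $\Gamma(R)\ge8s\gamma^2R$. The training error is at most $\frac1m\sum_i\exp(-y_i\sum_jf_j(x_i))$, which is the product of the $J$ normalizing factors. This product is at most $e^{-J\Gamma(R)/2}\le\varepsilon^2\le\varepsilon/2$.

In both cases Lemma 7 applies with $V\le T_0\,s^{O(k)}$. ∎

## B A Bad Example for Every Boosting Algorithm

In this section we prove the lower bounds in Theorems 3 and 4. Both follow from the next, more general, statement.

**Theorem 8.** *Let $d\ge40$. Suppose a successful booster uses $m$ examples and at most $T\ge1$ calls, and put $\tau:=260T$. Then:*

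(a) *$\tau>\ell/(12\gamma)$.*

*Suppose further that $q\in[6\gamma,2^{-10}]$ satisfies $\tau\le10^{-7}qT_0$, and put $L:=\ln(1/q)$. Then:*

(b) *$q\tau>kL/256$.*

(c) *If $4e\tau/k\le q^{-d/32}$, then $m+1/\varepsilon>q^{-k/256}$.*

**Proof of the lower bound in Theorem 3.** Part (a) gives $T=\Omega(\gamma T_0)$. Set $q:=2^{-10}\varphi$. If $q<6\gamma$, then $\varphi=O(\gamma)$ and we are done. So assume $q\ge6\gamma$.

We claim that $\ln(e+r)\le4L$. For $r<e$ this is clear. For $r\ge e$, the bound $\ln(e+r)\le\sqrt{e+r}$ gives $\varphi^2\le2/\sqrt{e+r}$, and hence $q^4\le1/(e+r)$.

If $\tau\le10^{-7}qT_0$, then

$$q\tau\le10^{-7}\varphi^2rk\le10^{-7}k\ln(e+r)<kL/256,$$

contradicting (b). Therefore $T=\Omega(\varphi T_0)$. ∎

**Proof of Theorem 4(b).** A booster that makes no calls cannot be successful, because $\mathcal B=\{c\}$ is allowed for every $c$. So we may apply Theorem 8 with $1\le T\le T_0/s$.

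Take $s_0:=10^{20}$ and $q:=2.6\cdot10^9/s$. Then $\tau\le10^{-7}qT_0$ and $q\le s^{-1/2}\le2^{-10}$. Part (a) gives $s<3120/\gamma$, so $q\ge6\gamma$. Finally, $4e\tau/k\le T_0\le s^{d/64}\le q^{-d/32}$. Part (c) gives $m+1/\varepsilon>q^{-k/256}\ge s^{k/512}$. ∎

We prove Theorem 8 by constructing random instances. In each case we show that, with probability at least $4/5$, the base class has VC dimension at most $d$ and the booster has error above $\varepsilon$. For a successful booster this probability is at most $1/3$, which is a contradiction.

**The weak learner.** Let $X=[U]\times[M]$, and call $\{u\}\times[M]$ the $u$th *block*. Let $P$ be uniform, and let the labels $c(x)$ be independent fair signs. For $g:X\to\{-1,0,1\}$, let $g^+$ and $g^-$ be obtained by replacing the zeros of $g$ with $+1$ and $-1$ respectively. Since $g=(g^++g^-)/2$, one of $g^\pm$ has correlation at least $\operatorname{corr}_D(g)$.

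Let $c_u$ equal $c$ on block $u$ and zero elsewhere. Given a sequence $g_1,g_2,\ldots:X\to\{-1,0,1\}$, specified below, put

$$\mathcal B:=\{c_u^\pm:u\le U\}\cup\{g_t^\pm:t\le\tau\}\cup\{c\}.$$

On a query $D$, the weak learner applies the first of these rules that is available, breaking ties in a fixed way.

1. If some block $u$ has $D$-mass at least $\gamma$, return the better of $c_u^\pm$. We say that the block is *opened*.
2. If $\operatorname{corr}_D(g_t)\ge\gamma$ for some $t\le\tau$, take the least such $t$ and return the better of $g_t^\pm$.
3. Return $c$.

Every answer has correlation at least $\gamma$. The device of scanning a fixed list, with $c$ as a last resort, is taken from Karbasi and Larsen [11].

Let $\mathcal F_t$ be the $\sigma$-field generated by $c$, the sample, the booster's coins, and $g_1,\dots,g_t$. Our sequences will have the following property.

> (★) Given $\mathcal F_{t-1}$, the restrictions of $g_t$ to the blocks are independent, and $\mathbb E[c(x)g_t(x)\mid\mathcal F_{t-1}]\ge3\gamma$ for every $x$.

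**Lemma 9.** *Under (★), rule 3 is used with probability at most $1/20$.*

*Proof.* We use Feige's inequality [7]: if $Y_1,\dots,Y_n$ are independent and nonnegative with means at most $1$, then $\Pr[\sum Y_i<\mathbb E\sum Y_i+1]\ge1/13$.

Let $D$ be $\mathcal F_{t-1}$-measurable and give every block mass less than $\gamma$. Let $\Delta_u$ be the contribution of block $u$ to $\operatorname{corr}_D(g_t)$. Given $\mathcal F_{t-1}$, the $\Delta_u$ are independent, lie in $[-\gamma,\gamma]$, and have total mean at least $3\gamma$. Feige's inequality for $Y_u=(\gamma-\Delta_u)/(2\gamma)$ yields

$$\Pr[\operatorname{corr}_D(g_t)\ge\gamma\mid\mathcal F_{t-1}]\ge1/13.\tag{B.1}$$

Run the booster with the restriction $t\le\tau$ removed from rule 2, and let $D_1,D_2,\dots$ be its queries. Define stopping times as follows. Set $\theta_0=0$. If the $i$th query opens a block or is never made, set $\theta_i=\theta_{i-1}$. Otherwise let $\theta_i$ be the first $t>\theta_{i-1}$ with $\operatorname{corr}_{D_i}(g_t)\ge\gamma$.

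Any index that rule 2 selects for $D_i$ is at most $\theta_i$. By induction, $D_{i+1}$ is therefore $\mathcal F_{\theta_i}$-measurable. Now (B.1) gives $\mathbb E[\theta_i-\theta_{i-1}]\le13$, and so $\Pr[\theta_T>\tau]\le13T/\tau=1/20$. When $\theta_T\le\tau$, this run coincides with the actual run and rule 3 is not used. ∎

Define the *stopped run* to follow the booster until rule 3 would be used, and in that event to output a constant classifier.

**Lemma 10.** *Let $\mathcal G$ be a $\sigma$-field that determines the labeled sample, the booster's coins and $g_1,\dots,g_\tau$. Suppose the labels $c(x)$ are independent given $\mathcal G$. Condition also on the blocks opened in the stopped run and on their labels. Then the output is determined, and the labels in the other blocks remain independent with unchanged distributions.*

*Proof.* Queries are supported on the sample. Hence the rule applied to a given query, and the block, index and sign it selects, are determined by $\mathcal G$. The only further information the booster receives is the labels of the opened blocks. Given $\mathcal G$, the event that a specified list of blocks is opened and shows specified labels depends only on the labels in those blocks. Conditioning on it does not affect the other labels. ∎

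**Proof of Theorem 8(a).** Suppose $\tau\le\ell/(12\gamma)$. We use nested random sets, as in [11]. Take $M=1$ and $U$ large. Let $g_0=0$. If $g_{t-1}(x)\neq0$, set $g_t(x)=c(x)$. Otherwise, independently, set $g_t(x)=c(x)$ with probability $3\gamma$ and $g_t(x)=0$ with the remaining probability. Property (★) holds.

On any five points, the $g_t$ have at most six distinct restrictions, and so do the $c_u$. Thus $\mathcal B$ induces at most $25<2^5$ labelings, and its VC dimension is at most $4$.

Each point independently has $g_\tau(x)=0$ with probability $(1-3\gamma)^\tau\ge e^{-6\gamma\tau}\ge\sqrt\varepsilon\ge10\varepsilon$. At most $m+T$ points are sampled or opened. For large $U$, with probability at least $19/20$, at least $8\varepsilon U$ points have $g_\tau(x)=0$ and are neither sampled nor opened.

Apply Lemma 10 with $\mathcal G$ generated by the labeled sample, the coins and $g_1,\dots,g_\tau$. The labels of these points are conditionally independent fair signs. For large $U$, the stopped run therefore errs on more than $\varepsilon U$ of them with probability at least $19/20$. By Lemma 9, the booster fails with probability at least $17/20$, a contradiction. ∎

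**The branching sequence.** For parts (b) and (c), put $\eta:=3\gamma/q\le1/2$. A *word* of length $t$ is a tuple $\sigma=(u,w_1,\dots,w_t)$ with $u\in[U]$ and each $w_i\in\{-1,0,1\}$. Draw the following variables independently of each other and of $c$:

- for each $t\ge1$ and each word $\sigma$ of length $t-1$, a bit $\alpha_t(\sigma)$ that equals $1$ with probability $q$;
- for each $t\ge1$ and each $x\in X$, a sign $\xi_t(x)$ with mean $\eta$.

For $x$ in block $u$, define recursively

$$\sigma_{t-1}(x):=(u,g_1(x),\dots,g_{t-1}(x)),\qquad g_t(x):=\alpha_t(\sigma_{t-1}(x))\,\xi_t(x)\,c(x).$$

Thus points with the same history are selected together, and each selected point reveals a noisy copy of its label. The case $q=1$ is essentially Freund's construction [8]. Different blocks use different variables and $q\eta=3\gamma$, so (★) holds.

**Lemma 11.** *Suppose $\tau\le10^{-7}qT_0$, $U\ge\tau$ and $|X|\ge32(m+1/\varepsilon)$. Then the stopped run has error above $\varepsilon$ with probability at least $9/10$.*

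*Proof.* Let $\mathcal G$ be generated by all the bits $\alpha_t(\sigma)$, the labeled sample, the coins and $g_1,\dots,g_\tau$. Given the bits, the pairs $(c(x),\sigma_\tau(x))$ are independent over $x$. Hence the labels are independent given $\mathcal G$. For $x$ outside the sample, Bayes' rule gives the log-odds of $c(x)=+1$ as

$$\Lambda(x):=\ln\frac{1+\eta}{1-\eta}\cdot\sum_{t\le\tau}g_t(x).$$

Use this formula to define $\Lambda(x)$ for all $x$, and call $x$ *ambiguous* if $|\Lambda(x)|\le\ell/2$.

For fixed $x$, the variables $c(x)g_t(x)$ are independent, with mean $q\eta$ and second moment $q$. Also $\ln\frac{1+\eta}{1-\eta}\le3\eta$ and $\tau q\eta^2=9\gamma^2\tau/q\le10^{-6}\ell$. Since $\ell\ge1$,

$$\mathbb E|\Lambda(x)|\le3\eta\big(\tau q\eta+\sqrt{\tau q}\big)\le3(10^{-6}+10^{-3})\,\ell.$$

By Markov's inequality, $x$ fails to be ambiguous with probability at most $1/80$. By Markov's inequality again, with probability at least $19/20$, at least three quarters of $X$ is ambiguous. The sample and the opened blocks cover at most a fraction $1/32+1/260$ of $X$. On this event, at least $|X|/2$ ambiguous points lie outside both.

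Condition as in Lemma 10. The output errs on these points independently, on each with probability at least $1/(1+e^{\ell/2})\ge\sqrt\varepsilon/2\ge5\varepsilon$. The number of errors has mean $\mu\ge2.5\,\varepsilon|X|\ge80$ and variance at most $\mu$. By Chebyshev's inequality, it exceeds $\mu/2>\varepsilon|X|$ with probability at least $1-4/\mu\ge19/20$. ∎

It remains to bound the VC dimension. Counting the hypotheses does not suffice, since $\tau$ may be far larger than $2^d$.

**Lemma 12.** *Let $d\ge40$ and $q\le2^{-10}$. Suppose that*

$$4e\tau/k\le q^{-d/32}\qquad\text{and}\qquad\ln(40U)\le kL/128,\tag{B.2}$$

*and that either $q\tau\le kL/256$ or $M=1$. Then $\mathcal B$ has VC dimension at most $d$ with probability at least $19/20$.*

*Proof.* Let $j:=d+1$ and $A:=k/4=2^{j-3}$. Call a time $t\in[\tau]$ *crowded* for $j$ points if their words $\sigma_{t-1}$ are pairwise distinct and $g_t$ is nonzero on at least $j/4$ of them.

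*A shattered set has at least $A$ crowded times.* Fix $j$ points shattered by $\mathcal B$. Let $t_0$ be the first time in $\{0,\dots,\tau\}$ at which their words are pairwise distinct, or $\tau+1$ if there is none. If $t_0\ge1$, choose two of the points, $x$ and $x'$, with $\sigma_{t_0-1}(x)=\sigma_{t_0-1}(x')$. If $t_0=0$, choose any two.

Consider the labelings that separate $x$ from $x'$ and use each sign at least $j/4$ times. By Hoeffding's inequality, there are at least $2^{j-1}-2^{j+1}e^{-j/8}$ of them. At most $2j+3$ come from $c$ and the $c_u^\pm$. None comes from $g_t^\pm$ with $t<t_0$, and at most two come from $t=t_0$.

Each remaining labeling comes from some $g_t^\pm$ with $t>t_0$. Such a $t$ is crowded, because the zeros of $g_t$ all receive one sign and the other sign occurs at least $j/4$ times. Each $t$ accounts for at most two labelings. Since $j\ge41$, the number of crowded times is at least

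$$\tfrac12\big(2^{j-1}-2^{j+1}e^{-j/8}-2j-5\big)\ge A.$$

*The case $q\tau\le kL/256$.* Call a word $(u,w_1,\dots,w_t)$ *admissible* if, for every $i\le t$, we have $w_i\ne0$ exactly when $\alpha_i(u,w_1,\dots,w_{i-1})=1$. Every $\sigma_t(x)$ is admissible. Put $\nu(0):=1-q$ and $\nu(\pm1):=q$. A fixed word is admissible with probability $\prod_i\nu(w_i)$.

Let $N_t$ be the number of admissible words of length $t$. Every admissible word has an admissible extension, so $N_t$ is nondecreasing. Also $\mathbb EN_\tau=U(1+q)^\tau$. Hence, except with probability $1/40$, every $N_t$ with $t\le\tau$ is at most $N:=40Ue^{q\tau}$.

Fix $I\subseteq[\tau]$ with $|I|=A$, and let $t:=\min I-1$. Condition on the bits of times at most $t$, and suppose $N_t\le N$. If all times in $I$ are crowded for some $j$ points, then some $j$ distinct admissible words of length $t$ have admissible extensions to length $\tau$ with at least $j/4$ nonzero entries at each time in $I$.

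There are at most $N^j$ choices of the $j$ words. Extensions of distinct words consult disjoint sets of bits. So the probability that $j$ specified extensions are all admissible is the product of $\nu$ over all their new entries. We sum this product over the allowed extensions, one time step at a time. A time outside $I$ contributes a factor $(1+q)^j$. A time in $I$ contributes

$$\sum_{i\ge j/4}\binom ji(2q)^i(1-q)^{j-i}\le2^j(2q)^{j/4}=(32q)^{j/4}\le q^{j/8}.$$

A union bound over $I$ now gives

$$\Pr[\operatorname{VC}(\mathcal B)>d]\le\frac1{40}+\Big(\frac{e\tau}A\Big)^A\big(40Ue^{2q\tau}\big)^j\,q^{jA/8}.$$

The logarithm of the last term, divided by $j$, equals

$$\frac k{4j}\ln\frac{4e\tau}k+\ln(40U)+2q\tau-\frac{kL}{32}.\tag{B.3}$$

Each of the first three summands is at most $kL/128$. So (B.3) is at most $-kL/128$, and the last term is less than $1/40$.

*The case $M=1$.* Now there are at most $U^j$ choices of $j$ points. For fixed points, a time $t$ is crowded with probability at most $2^jq^{j/4}\le q^{j/8}$ given $\mathcal F_{t-1}$, because distinct words consult independent bits. Therefore

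$$\Pr[\operatorname{VC}(\mathcal B)>d]\le\Big(\frac{e\tau}A\Big)^AU^jq^{jA/8}.$$

The calculation (B.3), without the summand $2q\tau$, shows that this is less than $1/40$. ∎

**Proof of Theorem 8(b) and (c).** We first note that the first inequality of (B.2) implies

$$\ln(40\tau)\le\ln(4k)+dL/32\le2dL\le kL/128.\tag{B.4}$$

For (b), suppose $q\tau\le kL/256$. Then $4e\tau/k\le L/(20q)\le q^{-21/20}\le q^{-d/32}$. Take $U=\tau$, and take $M$ large enough that $|X|\ge32(m+1/\varepsilon)$. By (B.4), both inequalities of (B.2) hold.

For (c), suppose $m+1/\varepsilon\le q^{-k/256}$. Take $M=1$ and $U=\max\{\tau,\lceil32(m+1/\varepsilon)\rceil\}$. The first inequality of (B.2) is assumed. The second follows from (B.4) and from $\ln(40\cdot33)+kL/256\le kL/128$.

In either case Lemmas 9, 11 and 12 apply. With probability at least $1-\frac1{20}-\frac1{10}-\frac1{20}=\frac45$, rule 3 is never used, the error exceeds $\varepsilon$, and $\mathcal B$ has VC dimension at most $d$. This contradicts the success of the booster. ∎
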